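# Ties Across Model Classes Certify Simple Models: Sparsity in CASHomon Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule of thumb in interpretable machine learning says that when very different learners perform equally well, a simple model probably does too. We prove a precise form of this rule for tree ensembles and smooth models, such as linear models, kernel machines and neural networks. For a forest whose trees have at most $s$ leaves, we identify $O(\log s)$ features given which the forest is nearly uncorrelated with every smooth model. The bound is independent of the numbers of features and trees. It allows dense dependence among the features, including every well-conditioned log-concave distribution. Consequently, when a forest and a smooth model tie, either a combination beats both, or a model on these few features nearly matches them. We give polynomial constants for linear models and shallow networks under Gaussian or independent features, and we extend the result to mixed discrete and continuous features. Lower bounds show that the order $\log s$ is optimal and that neither the alternative nor the distributional assumptions can be dropped.

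**Keywords:** Rashomon Effect · Model Simplicity · Random Forests · Feature Importance · Noise Sensitivity

## 1 Introduction

Many prediction tasks admit several models of almost equal accuracy, a phenomenon known as the *Rashomon effect* [5]. These models form a *Rashomon set* [9]. Its main practical promise is that it may contain a model simple enough to understand [16]. Since searching for such a model is expensive, Semenova et al. [19] proposed a cheap check: run several different learners, and expect a simple model to exist if they perform similarly.

Ewald et al. [8] recently introduced *CASHomon sets*, which collect the near-optimal models of several model classes at once. On four of their nine tasks, the set they find contains both tree-based and smooth models. They leave open how feature importance across such a set should be interpreted. We ask what the presence of both kinds of model proves about the task.

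Neither model is informative alone. A linear model can need all $p$ features, and a tree with $s$ leaves can need order $s$ features. We show that what they have *in common* involves only $O(\log s)$ features. For a random forest grown on $n$ observations, this is $O(\log n)$. Our contributions are as follows.

**(1)** We prove that conditioning on $O(\log s)$ features, selected from the forest without labels, decouples it from all smooth models simultaneously (Theorem 1).

**(2)** For linear models and shallow networks, we obtain polynomial constants (Theorem 2) and treat dependent binary, ordinal and continuous features (Theorem 3).

**(3)** We deduce the rule of thumb in a corrected form. Up to the tolerance of the tie, the accuracy lost by using only these features is at most the accuracy gained by combining the two models (Corollary 1).

**(4)** We show that the number of features is nearly optimal, and that the uncorrected rule is false (Theorem 4).

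## 2 Related Work

Our results connect (i) explanations for the existence of simple accurate models with (ii) the analysis of decision trees through influences and noise sensitivity.

*Rashomon sets and simplicity.* Semenova et al. [19] prove that a large Rashomon set contains a simple model, assuming for instance that the simple class covers the complex one. Their link to similar performance across learners is empirical, and they report that similar performance does not always come with a large Rashomon ratio. Later work traces simplicity to noise in the data [18, 10]. We assume neither a large set, nor a covering property, nor noise. To our knowledge, no earlier theorem derives the existence of a sparse accurate model from a tie between model classes.

*Influences and noise sensitivity.* Friedgut's theorem [11] approximates a Boolean function by one on a number of variables exponential in its total influence. For a tree with $s$ leaves, this gives a power of $s$. Benjamini et al. [3] and Schramm and Steif [17] show that a function is noise sensitive if an algorithm computes it while reading each variable rarely. On the uniform cube, an analogue of Theorem 1 can be assembled from these arguments.

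We borrow the use of hypercontractivity from [11, 3]. From [17] we borrow the idea of lower-bounding the variance that survives the queries. Their Fourier expansions are unavailable for dependent features. Known influence inequalities beyond independence use structure such as coordinatewise commutation [6], monotonicity [7] or a dependency graph of bounded degree [14]. We instead work with vector fields that do not cross the boundaries of the leaves.

## 3 Formalization of Ties

Let $(X,Y)$ take values in $\mathbb R^p\times\mathbb R$, with $\mathbb EY^2<\infty$ and $X\sim\mu$. The risk $\mathcal R(f)=\mathbb E(Y-f(X))^2$ covers the mean squared error and the binary Brier score. Its minimum is $\mathcal R^*$. Models are fixed functions, so nothing depends on how they were trained.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, summing over entries for vectors and tensors. For $J\subseteq\{1,\dots,p\}$, let $\Pi_Jf=\mathbb E[f(X)\mid X_J]$.

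### 3.1 Background on Model Classes

A *forest with $s$ leaves per tree* is a finite sum $T=\sum_bT_b$. Each $T_b$ is constant on the cells of a partition of $\mathbb R^p$ into at most $s$ axis-parallel boxes. We set
$$W=\sum_b\operatorname{sd}(T_b),\qquad \pi_b=\operatorname{sd}(T_b)/W,$$
and exclude the trivial case $W=0$. A random forest grown on $n$ observations with labels in $[0,1]$ has $s\le n$ and $W\le1/2$, however many trees it averages. Single trees and boosted trees are also forests.

A *smooth model* is a function $g$ in $H^1$, the closure of $C_c^\infty$ under $\|g\|+\|\nabla g\|$. Its complexity is $\|\nabla g\|$, which is at most its Lipschitz constant. For example:

- A linear model has complexity equal to the Euclidean norm of its coefficients.
- A machine with kernel $e^{-\gamma|x-x'|^2}$ has complexity at most $\sqrt{2\gamma}$ times its RKHS norm.
- A ReLU network has complexity at most the product of the operator norms of its layers.

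None of these bounds favors sparsity.

### 3.2 From Ties to Sparse Models

The CASHomon set $\mathcal{CS}$ consists of the fitted models, from any of the classes searched, with risk at most $\mathcal R(f_{\rm ref})+\varepsilon$ [8]. Two models *tie* if both belong to $\mathcal{CS}$.

**Definition 1.** A set $J$ *$\zeta$-decouples* $T$ and $g$ if $|\langle T,g-\Pi_Jg\rangle|\le\zeta$, that is, if $|\mathbb E\operatorname{Cov}(T,g\mid X_J)|\le\zeta$.

**Lemma 1.** *Suppose that $J$ $\zeta$-decouples $T$ and $g$, and let $h=\Pi_Jg$. Then*
$$\big|\mathcal R(h)+\mathcal R(T+g-h)-\mathcal R(T)-\mathcal R(g)\big|\le2\zeta,\tag{1}$$
*and every $f\in L^2(\mu)$ satisfies*
$$\|f-\Pi_Jf\|^2\le\|f-T\|^2+\|f-g\|^2+2\zeta.\tag{2}$$

*Proof.* In any real Hilbert space,
$$\|a\|^2+\|a-b-c\|^2=\|a-b\|^2+\|a-c\|^2+2\langle b,c\rangle.$$
For (1), take $(a,b,c)=(Y-h,T-h,g-h)$. For (2), take the images of $f,T,g$ under the orthogonal projection $I-\Pi_J$. In both cases $\langle b,c\rangle=\langle T,g-\Pi_Jg\rangle$. ∎

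The task is therefore to find a small decoupling set.

## 4 A Screening Rule for Finding the Shared Features

Some assumption on the features is needed, because their distribution can itself encode a tie (Theorem 4c).

**Definition 2.** For $\kappa\ge1$, a distribution $\mu=e^{-V}dx$ with smooth $V$ is *$\kappa$-regular* if:

- **(A1)** $\|\nabla^2V(x)\|_{\rm op}\le\kappa$ for all $x$.
- **(A2)** $\mu$ satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\,\mathbb E|\nabla f|^2$.
- **(A3)** For all $J$ and $x_J$, the law of $X_{J^c}$ given $X_J=x_J$ satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

The constants in (A2) and (A3) fix the unit of length. Every distribution with $I\preceq\nabla^2V\preceq\kappa I$ is $\kappa$-regular by the Bakry–Émery criterion. Regularity is preserved by products. After rescaling and adjusting $\kappa$, it is also preserved by adding to $V$ a bounded smooth function with bounded Hessian [1, Chapters 4–5]. Multimodal distributions and dense interactions are thus allowed.

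### 4.1 Boundary Screening

Fix a width $w>0$. Let $E_{b,j}$ be the set of $x$ for which $x_j$ lies within distance $w$ of a finite endpoint of the $j$-th side of its cell in $T_b$. Define
$$\phi_j=\sum_b\pi_b\mathbf 1_{E_{b,j}},\qquad\delta_j=\mathbb E\phi_j.$$
The score $\delta_j$ measures how often feature $j$ nearly changes the leaf. It is a finite-width relative of geometric influence [13].

> **Algorithm 1: Boundary screening**
>
> **Input:** forest $T$, regularity $\kappa$, accuracy $\eta\in(0,1]$.
> 1. Set $r=6\kappa/\eta$, $w=r^{-3}$ and $\delta=r^{-60r^2}$.
> 2. Return $J=\{j:\delta_j>\delta\}$.

**Theorem 1.** *Let $\mu$ be $\kappa$-regular and let $T$ be a forest with $s$ leaves per tree. The set returned by Algorithm 1 satisfies*
$$|J|\le4\,r^{60r^2}\log s,$$
*and for every smooth model $g$,*
$$|\langle T,g-\Pi_Jg\rangle|\le\eta\,W\|\nabla g\|,\qquad\|\nabla\Pi_Jg\|\le2\kappa\|\nabla g\|.$$

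Appendix A contains the proof. Its starting point is that a tree is orthogonal to the divergence of any vector field that does not cross its cell boundaries. A smoothed field with no components in $J$ can be given this property at little cost. Hence the smoothed forest has almost no gradient outside $J$. The bound on $|J|$ comes from stretching each cell across its faces, which cannot raise its probability above one.

*Implementation Notes.* Algorithm 1 uses neither labels nor $g$. The two inequalities for $g$ also hold for every superset of $J$, so upper confidence bounds on the $\delta_j$ suffice for them. When $J$ is empty, the forest is nearly uncorrelated with all smooth functions. This is a noise sensitivity theorem for dependent features.

### 4.2 Linear Models and Shallow Networks

A *ridge sum* is a model $g(x)=\sum_i\sigma_i(a_i^\top x)$ with finitely many terms and 1-Lipschitz $\sigma_i$. Linear models, logistic models and one-hidden-layer networks of any width have this form. Let $A=\sum_i\operatorname{sd}(a_i^\top X)$.

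If each $T_b$ is a decision tree, let $Q_b(x)$ be the set of features tested on the path of $x$, and let $D=\sum_b\pi_b\mathbb E|Q_b(X)|$. For balanced trees, $D\le\lceil\log_2s\rceil$.

**Theorem 2.** *Let $X$ be Gaussian with arbitrary covariance, or have independent coordinates with finite variances. For every forest of decision trees $T$, ridge sum $g$ and integer $k\ge1$, some $J$ with $|J|\le kD$ satisfies*
$$|\langle T,g-\Pi_Jg\rangle|\le2WA/\sqrt k.$$

In both cases $\Pi_Jg$ is again a ridge sum, and it is linear if $g$ is linear.

The next result covers Gaussian copulas with arbitrary marginals on $[0,1]$, including binary and ordinal ones.

**Theorem 3.** *Let $X_j=\psi_j(Z_j)$, where each $\psi_j:\mathbb R\to[0,1]$ is nondecreasing and $Z$ is centered Gaussian with $I/\kappa\preceq\operatorname{Cov}Z\preceq I$. Put $K=1+(\kappa-1)^2/4$. For every forest $T$ with $s$ leaves per tree and all $A',\epsilon>0$, there is a set $J$ with $|J|\le C(\kappa,W,A',\epsilon)\log s$ such that*
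$$\|f-\Pi_Jf\|\le\sqrt K\Big(\sqrt{\|f-T\|^2+\|f-g\|^2}+\epsilon\Big)$$
*for all $f\in L^2(\mu)$ and all ridge sums $g$ with $\sum_i|a_i|_2\le A'$.*

Both theorems are proved in Appendix B.

## 5 Consequences for CASHomon Sets

### 5.1 An Application Perspective

Building on [12], Ewald et al. [8] measure predictive multiplicity in regression by the Rashomon capacity
$$\mathrm{RC}=\sup_P\mathbb E_X\operatorname{Var}_{f\sim P}f(X),$$
where $P$ ranges over distributions on $\mathcal{CS}$.

**Corollary 1.** *Let a forest $T$ tie with a model $g$. Take $J$ from Theorem 1 with $\zeta=\eta W\|\nabla g\|$, or from Theorem 2 with $\zeta=2WA/\sqrt k$. Let $h=\Pi_Jg$, and let $G=\mathcal R(f_{\rm ref})-\mathcal R(T+g-h)$ be the gain from combining the models. Then:*

*(a) $\mathcal R(h)\le\mathcal R(f_{\rm ref})+2\varepsilon+G+2\zeta$.*

*(b) $\mathcal R(h)-\mathcal R^*\le(\mathcal R(T)-\mathcal R^*)+(\mathcal R(g)-\mathcal R^*)+2\zeta$.*

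*(c) Every $f\in\mathcal{CS}$, of any model class, satisfies $\|f-\Pi_Jf\|^2\le8\,\mathrm{RC}+2\zeta$.*

*Proof.* Parts (a) and (b) follow from (1), the latter because $\mathcal R(T+g-h)\ge\mathcal R^*$. The uniform distribution on two members $f_1,f_2$ of $\mathcal{CS}$ shows $\|f_1-f_2\|^2\le4\,\mathrm{RC}$, so (c) follows from (2). ∎

Part (a) is the corrected rule of thumb. Either the explicit model $T+g-h$ beats the reference by more than $\varepsilon$, or the sparse model $h$ is within $3\varepsilon+2\zeta$ of it.

Parts (b) and (c) concern feature importance. If both models are nearly Bayes optimal, all features outside $J$ can be removed together at little cost. If the capacity is small, the predictions of every member of $\mathcal{CS}$ are nearly determined by the same few features.

Theorem 3 gives analogous statements with the factor $K$. For the analogue of (a), apply it to the least-squares projection $f$ of $Y$ onto the span of $T$, $g$ and all functions of $X_J$. Squared distances from $f$ to that span's members are then differences of risks.

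### 5.2 Sharpness

**Theorem 4.**

*(a) There is $c>0$ such that, for every $k\ge1$ and all sufficiently large $s$, some task with standard Gaussian features has the following properties. A model $g$ with $\|\nabla g\|^2\le k+1$ has risk $0$. A tree $T$ with at most $s$ leaves and $W\le1$ has risk at most $0.09$. Every model on at most $c\,1.4^k\log s$ features has risk at least $0.9$, and no set of that size $\frac12$-decouples $T$ and $g$.*

*(b) For $s=2^{k+1}$, some task with standard Gaussian features has a tree with $s$ leaves and a linear model, both of risk $1$, whose sum has risk $0$. No such tree and no linear model has risk below $1-4/s$. Every model on a set $J$ has risk at least $2-2|J|/s$.*

*(c) Fix $\epsilon\in(0,1)$. For arbitrarily large $s$, there are tasks on which a tree with at most $s$ leaves and $W\le1$, and a model with $\|\nabla g\|\le1/\epsilon$, both have risk at most $12\epsilon$. Yet every model on $o(s)$ features has risk at least $1-o(1)$. The features can be chosen to satisfy (A1), or instead (A2) and (A3), with constants independent of $s$.*

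Taking $\eta=1/(2\sqrt{k+1})$ in (a) shows that Theorem 1 requires $e^{\Omega(\eta^{-2})}\log s$ features. For fixed $\kappa$, its bound is thus optimal up to a factor $O(\log(2/\eta))$ in the exponent. Part (b) shows that a tie alone is insufficient and that the coefficient of $G$ in Corollary 1 cannot be reduced. The constructions are in Appendix C.

## 6 Discussion, Limitations and Future Work

For regular features, a forest and a smooth model share little beyond a function of logarithmically many features. A tie between them therefore yields a simpler model or a better one. This gives a mathematical reason to search across model classes, since neither class alone supports that conclusion.

Several limitations remain. The bounds concern high-dimensional tasks and are not numerically informative for the small feature sets in [8]. The constant in Theorem 1 is very large, although Theorem 4a shows that it must be exponential. For boosting, $W$ can grow with the number of rounds. We control conditional importance, whereas permutation importance evaluates models outside the data distribution.

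It remains open to remove the extra logarithm in the exponent, to obtain $K=1$ in Theorem 3, and to treat the zero-one loss.

## A Analysis of Boundary Screening

### A.1 Setup and Definitions

Write $\mathbf H=\nabla^2V$. For a vector field $z$, let $\nabla^*z=\sum_j(z_j\partial_jV-\partial_jz_j)$. Let $L=-\nabla^*\nabla$ and $P_t=e^{tL}$, both acting on fields componentwise. We use four standard facts [1, Sections 3.2 and 5.2].

- **(F1)** $C_c^\infty$ is dense in $\operatorname{dom}(L)$ for the norm $\|f\|+\|Lf\|$.
- **(F2)** Under (A1), $|\nabla P_tf|\le e^{\kappa t}P_t|\nabla f|$ for $f\in H^1$.
- **(F3)** Under (A2), $\|P_tf\|_{L^q}\le\|f\|$ for $2\le q\le1+e^{2t}$.
- **(F4)** By the spectral theorem,
$$\|\nabla P_tf\|\le\frac{\|f\|}{\sqrt{2et}},\quad\|LP_tf\|\le\frac{\|f\|}{t},\quad\|f-P_tf\|\le\sqrt t\,\|\nabla f\|,\quad\int_0^\infty\|\nabla P_\tau f\|^2d\tau\le\tfrac12\operatorname{Var}f.$$

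Let $B$ be a box. Let $z$ be a smooth compactly supported field whose $j$-th component vanishes near the faces of $B$ normal to axis $j$, for every $j$. Integration by parts then has no boundary terms, so for smooth $f$,
$$\int_Bf\,\nabla^*z\,d\mu=\int_B\nabla f\cdot z\,d\mu.\tag{3}$$
Direct differentiation gives
$$\partial_j\nabla^*z=(\mathbf Hz)_j+\nabla^*\partial_jz.\tag{4}$$
Applying (3) to $z$, then (4), and then (3) to each $\partial_jz$ yields
$$\int_B(\nabla^*z)^2d\mu=\int_B\Big(z^\top\mathbf Hz+\operatorname{tr}\big[(\nabla z)^2\big]\Big)d\mu.\tag{5}$$
Taking $B=\mathbb R^p$, first with general $z$ and then with $z=\nabla f$, we obtain
$$\|\nabla^*z\|^2\le\kappa\|z\|^2+\|\nabla z\|^2,\qquad\|\nabla^2f\|^2\le\|Lf\|^2+\kappa\|\nabla f\|^2.\tag{6}$$
By (F1), these bounds extend to $\operatorname{dom}(L)$.

### A.2 Auxiliary Lemmas

We first count the selected features.

**Lemma 2.** *If $w\sqrt{2\kappa\log(2/\delta)}+\kappa w^2/2\le0.44$, then $J=\{j:\delta_j>\delta\}$ satisfies $\sum_{j\in J}\delta_j\le4\log s$.*

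*Proof.* By (A1), for every real $\lambda$,
$$1=\int e^{-V(x-\lambda e_j)}dx\ge e^{-\kappa\lambda^2/2}\,\mathbb Ee^{\lambda\partial_jV}.$$
Let $j\in J$ and $\lambda>0$. Since $\phi_j\le1$, Jensen's inequality for the probability measure $\phi_j\mu/\delta_j$ gives
$$\lambda\,\mathbb E[\phi_j|\partial_jV|]/\delta_j\le\log(2/\delta_j)+\kappa\lambda^2/2.$$
Optimizing over $\lambda$,
$$\mathbb E[\phi_j|\partial_jV|]\le\delta_j\sqrt{2\kappa\log(2/\delta)}.\tag{7}$$

Fix a cell $B$ of $T_b$ with positive probability and sides $(c_j,d_j)$. For $j\in J$, set
$$y_j(x_j)=(x_j-d_j+w)_+-(c_j+w-x_j)_+,$$
omitting terms with an infinite endpoint. Set $y_j=0$ for $j\notin J$. For $j\in J$, we have $|y_j|\le w\mathbf 1_{E_{b,j}}$ and $y_j'\ge\mathbf 1_{E_{b,j}}$ almost everywhere on $B$.

The map $x\mapsto x+y(x)$ is injective, and the image of $B$ has probability at most one. Changing variables and using (A1),
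$$1\ge\int_B\exp\Big(\sum_{j\in J}\mathbf 1_{E_{b,j}}\big(\log2-w|\partial_jV|-\kappa w^2/2\big)\Big)d\mu.$$
By Jensen's inequality, the conditional mean of the exponent given $B$ is at most $\log(1/\mu(B))$. Average over cells, using $\sum_B\mu(B)\log(1/\mu(B))\le\log s$, and then over $b\sim\pi$. With (7), this gives $(\log2-0.44)\sum_{j\in J}\delta_j\le\log s$. Finally, $\log2-0.44>1/4$. ∎

The next lemma is the central estimate.

**Lemma 3.** *For $v\in\operatorname{dom}(L)^p$, define*
$$\alpha^2=\sum_j\mathbb E[\phi_jv_j^2],\qquad\beta^2=\sum_j\mathbb E[\phi_j|\nabla v_j|^2],\qquad\gamma=\beta+2\alpha/w,$$
*and $N=2\kappa\|v\|+2\sqrt\kappa\|\nabla v\|+\|Lv\|$. Then*
$$\langle T,\nabla^*v\rangle^2\le W^2\big(2\alpha N+2\gamma\|\nabla v\|+\gamma^2\big).$$

*Proof.* By (F1) and (6), we may assume that $v$ is smooth and compactly supported. First let $T$ be a single tree.

Fix a smooth nondecreasing $\rho$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[1,\infty)$, and has $\rho'\le2$. On a cell with sides $(c_j,d_j)$, put
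$$\chi_j=\rho\Big(\frac{x_j-c_j}w\Big)\rho\Big(\frac{d_j-x_j}w\Big),\qquad\tilde v_j=\chi_jv_j.$$
Then $0\le1-\chi_j\le\phi_j$ and $|\chi_j'|\le2\phi_j/w$. With derivatives taken inside cells, it follows that
$$\|\tilde v\|\le\|v\|,\qquad\|v-\tilde v\|\le\alpha,\qquad\|\nabla v-\nabla\tilde v\|\le\gamma.$$

Let $F=\nabla^*v$, and define $\tilde F=\nabla^*\tilde v$ cell by cell. By (3), $F$ has mean zero and $\tilde F$ integrates to zero on each cell. Hence $|\langle T,F\rangle|\le W\|F-\tilde F\|$. We expand
$$\|F-\tilde F\|^2=2\langle F,F-\tilde F\rangle+\big(\|\tilde F\|^2-\|F\|^2\big).$$

For the first term, apply (3) to $v$ on $\mathbb R^p$ and to $\tilde v$ on each cell. Together with (4) and (6), this gives
$$\langle F,F-\tilde F\rangle=\langle\nabla F,v-\tilde v\rangle\le\alpha\big(\kappa\|v\|+2\sqrt\kappa\|\nabla v\|+\|Lv\|\big).$$
For the second term, apply (5) in the same way. The Hessian contributions differ by
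$$\langle\tilde v-v,\mathbf H(\tilde v+v)\rangle\le2\kappa\alpha\|v\|.$$
With $\Delta=\nabla\tilde v-\nabla v$, the trace contributions differ by
$$\mathbb E\operatorname{tr}\big[2(\nabla v)\Delta+\Delta^2\big]\le2\gamma\|\nabla v\|+\gamma^2.$$
Adding these bounds proves the claim for one tree.

For a forest, Cauchy–Schwarz gives $\langle T,F\rangle^2\le W^2\sum_b\pi_b\|F-\tilde F_b\|^2$. The single-tree quantities satisfy $\sum_b\pi_b\alpha_b^2=\alpha^2$ and, by Minkowski's inequality, $\sum_b\pi_b\gamma_b^2\le\gamma^2$. Averaging the single-tree bounds completes the proof. ∎

**Lemma 4.** *Suppose that $\delta_j\le\delta\le1$ for all $j\notin J$, and that $w^2\le t\le1/\kappa$. Then*
$$\|\nabla_{J^c}P_tT\|\le W\big(\kappa\sqrt t+5\delta^{t/12}/w\big).$$

*Proof.* Let $u$ be a smooth compactly supported field with $\|u\|\le1$ and $u_j=0$ for $j\in J$. It suffices to bound $\langle\nabla P_tT,u\rangle$. Put $v=P_tu$ and $\theta=\delta^{t/6}$.

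For $j\notin J$ and $f\in L^2$, Hölder's inequality and (F3) with $q=2+t\le3$ give
$$\mathbb E\big[\phi_j(P_{t/2}f)^2\big]\le\delta^{t/(2+t)}\|f\|^2\le\theta^2\|f\|^2.$$
Taking $f=P_{t/2}u_j$ shows $\alpha\le\theta$. By (F2), $|\nabla v_j|\le\sqrt e\,P_{t/2}|\nabla P_{t/2}u_j|$. Taking $f=|\nabla P_{t/2}u_j|$ and using (F4) therefore shows $\beta\le\theta/\sqrt t$.

Hence $\gamma\le3\theta/w$. Also, (F4) gives $\|\nabla v\|\le1/w$ and $N\le5/t\le5/w^2$. Lemma 3 now yields
$$|\langle T,\nabla^*P_tu\rangle|\le W\sqrt{(10+6+9)\theta/w^2}=5W\delta^{t/12}/w.\tag{8}$$

It remains to exchange $\nabla$ and $P_t$. The identity $\nabla LF=L\nabla F-\mathbf H\nabla F$ implies
$$\langle LF,\nabla^*z\rangle-\langle\nabla F,Lz\rangle=-\langle\mathbf H\nabla F,z\rangle$$
for smooth compactly supported $F$ and $z$. By (F1) and (6), this extends to $\operatorname{dom}(L)$.

The function $\Phi(\tau)=\langle P_\tau T,\nabla^*P_{t-\tau}u\rangle$ is continuous on $[0,t]$. On $(0,t)$, the last identity gives $\Phi'(\tau)=-\langle\mathbf H\nabla P_\tau T,P_{t-\tau}u\rangle$. By Cauchy–Schwarz, (F4) and $\operatorname{sd}(T)\le W$,
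$$|\Phi(t)-\Phi(0)|\le\kappa\int_0^t\|\nabla P_\tau T\|\,d\tau\le\kappa\sqrt t\,W.$$
Since $\Phi(t)=\langle\nabla P_tT,u\rangle$ and (8) bounds $\Phi(0)$, the claim follows. ∎

**Lemma 5.** *For $g\in H^1$ and any $J$, we have $\Pi_Jg\in H^1$. Both $\|\nabla\Pi_Jg\|$ and $\|\nabla(g-\Pi_Jg)\|$ are at most $2\kappa\|\nabla g\|$.*

*Proof.* By density, assume $g\in C_c^\infty$. Condition (A2) implies Gaussian tails [1, Section 5.4]. By (A1) and symmetry, the unit ball around $x$ has probability at least $c(p,\kappa)e^{-V(x)}$. So $e^{-V}$ has Gaussian decay, while $\nabla V$ grows at most linearly. We may therefore differentiate under the integral:
$$\nabla_J\Pi_Jg=\Pi_J\nabla_Jg-\operatorname{Cov}(g,\nabla_JV\mid X_J).\tag{9}$$
For any unit vector $\xi$, (A1) and (A3) give $\operatorname{Var}(\xi\cdot\nabla_JV\mid X_J)\le\kappa^2$. The covariance in (9) thus has $L^2$ norm at most $\kappa\|g-\Pi_Jg\|\le\kappa\|\nabla g\|$.

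The remaining parts of the two gradients are $(\Pi_J\nabla_Jg,0)$ and $((I-\Pi_J)\nabla_Jg,\nabla_{J^c}g)$. Each has norm at most $\|\nabla g\|$, and $1+\kappa\le2\kappa$. ∎

### A.3 Proof of Theorem 1

Since $r\ge6\kappa\ge6$, we have $\log r\le r/3$ and $\log(2/\delta)\le61r^3/3$. Therefore
$$w\sqrt{2\kappa\log(2/\delta)}+\frac{\kappa w^2}2\le\frac{\sqrt{61}}{3r}+\frac1{12r^5}<0.44.$$
Lemma 2 gives $|J|\le4\log(s)/\delta$.

Let $t=r^{-2}$ and $g'=g-\Pi_Jg$. Because $P_t$ is self-adjoint and preserves means, and $\Pi_Jg'=0$,
$$\langle T,g'\rangle=\langle T-\mathbb ET,\,g'-P_tg'\rangle+\langle(I-\Pi_J)P_tT,\,g'\rangle.$$
By (F4) and Lemma 5, the first term is at most $2\kappa\sqrt t\,W\|\nabla g\|$ in absolute value. By (A3), the second is at most $\|\nabla_{J^c}P_tT\|\,\|\nabla g\|$. Lemma 4 now gives
$$|\langle T,g'\rangle|\le W\|\nabla g\|\Big(\frac{3\kappa}r+\frac5{r^2}\Big)\le\eta W\|\nabla g\|.$$
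The bound on $\|\nabla\Pi_Jg\|$ is part of Lemma 5. ∎

## B Analysis for Ridge Sums

### B.1 Proof of Theorem 2

Write $U_i=a_i^\top X$, and discard terms with constant $U_i$. If none remain, the claim is trivial. Let $Q=Q_b(X)$, where $b\sim\pi$ is independent of $X$.

For fixed $J$, let $\mathcal G_b$ be generated by $X_J$, $Q_b$ and $X_{Q_b}$. The event $\{Q_b=S\}$ is determined by $X_S$. On that event, conditioning on $\mathcal G_b$ is therefore the same as conditioning on $X_{J\cup S}$. Since $T_b$ is $\mathcal G_b$-measurable,
$$|\langle T,g-\Pi_Jg\rangle|\le W\sum_i\Delta_i,\qquad\Delta_i^2=\sum_b\pi_b\big\|\mathbb E[\sigma_i(U_i)\mid\mathcal G_b]-\Pi_J\sigma_i(U_i)\big\|^2.$$

*Independent features.* Take $J=\{j:\mathbb P(j\in Q)>1/k\}$, so that $|J|\le kD$. As in [15], replace the coordinates in $Q_b\setminus J$ by those of an independent copy $X'$. Given $\mathcal G_b$, the resulting vector has the law of $X$ given $X_J$.

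The replacement changes $U_i$ by $\sum_{j\in Q_b\setminus J}a_{ij}(X_j'-X_j)$. In the order in which features are first tested, these terms are martingale differences. The event $\{j\in Q_b\}$ is independent of $(X_j,X_j')$. Since $\sigma_i$ is 1-Lipschitz,
$$\Delta_i^2\le2\sum_{j\notin J}\mathbb P(j\in Q)\,a_{ij}^2\operatorname{Var}X_j\le2\operatorname{Var}(U_i)/k.$$
Summing the square roots proves the claim.

*Gaussian features.* The conditional variance $v_i(S)=\operatorname{Var}(U_i\mid X_S)$ is deterministic. The laws of $U_i$ given $X_J$ and given $\mathcal G_b$ are Gaussian, and we couple them through one standard normal variable.

Their means differ in mean square by $\mathbb E[v_i(J)-v_i(J\cup Q_b)]$. Their standard deviations differ in mean square by at most the same amount. Thus $\Delta_i^2\le2\,\mathbb E[v_i(J)-v_i(J\cup Q)]$. Define
$$\Psi(S)=\sum_i\frac{v_i(S)}{\operatorname{sd}(U_i)}\in[0,A],\qquad d(J)=\mathbb E[\Psi(J)-\Psi(J\cup Q)]\ge0.$$
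Cauchy–Schwarz gives $(\sum_i\Delta_i)^2\le2A\,d(J)$.

We choose $J$ by random conditioning, as in [2]. Draw $m$ uniformly from $\{0,\dots,k-1\}$, and let $J$ be the union of $m$ independent copies of $Q$. Telescoping gives $\mathbb Ed(J)\le A/k$, and $\mathbb E|J|\le kD/2$. Some outcome therefore satisfies
$$\frac{k\,d(J)}A+\frac{2|J|}{kD}\le2.$$
It has $|J|\le kD$ and $\sum_i\Delta_i\le2A/\sqrt k$. ∎

### B.2 Proof of Theorem 3

Preimages of intervals under monotone maps are intervals. Hence $T$ is a forest in $Z$ with the same $s$ and $W$. The law of $Z$ is $\kappa$-regular.

*Smoothing $g$.* For $\tau>0$, let
$$\tilde\psi_j(z)=\frac1\tau\int_0^\tau\psi_j(z+y)\,dy,\qquad d_j=\tilde\psi_j-\psi_j.$$
Then $\tilde\psi_j$ is $1/\tau$-Lipschitz, $0\le d_j\le1$ and $\int d_j\,dz\le\tau$. The density of $Z_j$ is at most $\sqrt\kappa$, so $\operatorname{Var}d_j(Z_j)\le\tau\sqrt\kappa$.

The correlation matrix of $Z$ has operator norm at most $\kappa$. By the Schur product theorem, so do its entrywise powers. Expanding in Hermite polynomials therefore gives
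$$\operatorname{Var}\sum_jf_j(Z_j)\le\kappa\sum_j\operatorname{Var}f_j(Z_j)$$
for all square-integrable $f_j$. Let $\tilde g(Z)$ be $g$ evaluated at the vector with entries $\tilde\psi_j(Z_j)-\mathbb Ed_j(Z_j)$. Then
$$\|g-\tilde g\|\le A'\kappa^{3/4}\sqrt\tau,\qquad\|\nabla\tilde g\|\le A'/\tau.$$
Choose $\tau$ so that the first bound is $\epsilon/2$, and then $\eta\le1$ so that $2\eta WA'/\tau\le\epsilon^2/4$. Theorem 1 and (2), applied in $Z$, give a set $J$ of the stated size with
$$\|f-\mathbb E[f\mid Z_J]\|\le\sqrt{\|f-T\|^2+\|f-g\|^2}+\epsilon.\tag{10}$$

*Returning to observed features.* It suffices to prove
$$\|f-\Pi_Jf\|^2\le K\|f-\mathbb E[f\mid Z_J]\|^2\tag{11}$$
for bounded functions $f$ of $X$. Condition on $X_J=x_J$. This restricts each $Z_j$, $j\in J$, to an interval or a point. By the Brascamp–Lieb inequality [4], a Gaussian with covariance at most $I$, conditioned in this way, satisfies the Poincaré inequality with constant one.

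Let $F(z_J)=\mathbb E[f(x_J,X_{J^c})\mid Z_J=z_J]$. Differentiating the conditional density gives
$$\nabla F=-\operatorname{Cov}\big(f,\mathbf H_{J,J^c}Z_{J^c}\mid Z_J\big).$$
The matrix $\mathbf H_{J,J^c}$ is a block of $\mathbf H-\frac{\kappa+1}2I$, so its norm is at most $(\kappa-1)/2$. Since $\operatorname{Cov}(Z_{J^c}\mid Z_J)\preceq I$, we get $|\nabla F|^2\le(K-1)\operatorname{Var}(f\mid Z_J)$.

The Poincaré inequality for $F$ and the law of total variance now give (11). Combining (10) and (11) proves the theorem. ∎

## C Constructions for Theorem 4

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Features are independent standard normal unless stated otherwise.

*Part (a).* Take address features $u_1,\dots,u_k$. For each $a\in\{\pm\}^k$, take a block of $m$ further features, and let $S_a$ be their sum divided by $\sqrt m$. Define
$$\vartheta(y)=\tfrac\pi4\big(1+\operatorname{clip}(2y)\big),\qquad\omega_+=\sin\vartheta,\qquad\omega_-=\cos\vartheta,\qquad\omega_a(u)=\prod_i\omega_{a_i}(u_i).$$
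Then $\sum_a\omega_a^2=1$ and, by symmetry, $\mathbb E\omega_a^2=2^{-k}$. Let $Y=g=\sum_a\omega_a(u)S_a$. Since $\mathbb P(|u_i|<\frac12)<0.4$,
$$\|g\|=1,\qquad\|\nabla g\|^2=1+k\,\mathbb E\vartheta'(u_1)^2\le1+k.$$
Adding all address features to $J$ shows
$$\|\Pi_Jg\|^2\le\frac{|J|}{m2^k}.\tag{12}$$

We approximate $g$ by a tree in three steps, each with $L^2$ error at most $0.1$.

1. Locate each $u_i$ in one of $16k$ equal parts of $(-\frac12,\frac12)$, or in one of the two remaining half-lines. Replace $u$ by a representative $\bar u$ of its cell. The unit vector $(\omega_a)_a$ moves by at most $\sum_i|\vartheta(u_i)-\vartheta(\bar u_i)|\le\pi/32$.
2. At most $2^\nu$ coefficients $\omega_a(\bar u)$ are nonzero, where $\nu=\#\{i:|u_i|<\frac12\}$ and $\mathbb E2^\nu\le1.4^k$. Predict zero if $2^\nu>100\cdot1.4^k$, which has probability at most $0.01$.
3. Otherwise, round each feature in the active blocks with a fixed odd finite quantizer of mean squared error at most $0.01$. The rounding errors are independent and centered.

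This tree has risk at most $0.09$ and at most $\exp(Cm\,1.4^k)$ leaves, for an absolute constant $C$. Replace its leaf values by the conditional means of $g$. This does not increase the risk, and it gives $W\le1$ and $\langle T,g\rangle\ge0.91$.

Choose $m=\lfloor\log s/(C\,1.4^k)\rfloor$. For large $s$, we have $m2^k/10\ge c\,1.4^k\log s$. If $|J|\le m2^k/10$, then (12) shows that every model on $J$ has risk at least $0.9$. Moreover, $\langle T,g-\Pi_Jg\rangle\ge0.91-\sqrt{0.1}>\frac12$.

*Part (b).* Take $k$ address features and one feature $x_a$ per address. The tree $T=\operatorname{sign}(x_{\operatorname{sign}u})$ has $s=2^{k+1}$ leaves. Let $\ell$ be the sum of $4^k$ further features, scaled to unit variance, and let $Y=T+\ell$. Both $T$ and $\ell$ have risk $1$.

A tree with $s$ leaves uses fewer than $s$ features, so it leaves variance at least $1-s/4^k=1-4/s$ of $\ell$ unexplained. The projection of $T$ onto linear models has squared norm at most $2^{-k}=2/s$. Finally, adding the address features to $J$ shows $\|\Pi_JY\|^2\le|J|2^{-k}$.

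*Part (c).* For the first example, keep $T$ and $\ell$ from (b), and set $Y=T$ and $g=\operatorname{clip}(\ell/\epsilon)$. Let $\mu$ have density $1+(1-\epsilon)Tg\in[\epsilon,2]$ with respect to the standard Gaussian $\mu_0$. By the bounded perturbation principle [1], (A2) and (A3) hold with their constants multiplied by $2/\epsilon$.

We have $\mathcal R(T)=0$, and splitting on $|\ell|<\epsilon$ gives $\mathcal R(g)\le8\epsilon+4\epsilon$. For any function $f$ of $X_J$ with $\|f\|\le1$,
$$\langle T,f\rangle=\mathbb E_{\mu_0}\big[(T+(1-\epsilon)g)f\big]\le\epsilon^{-1/2}\Big(\sqrt{|J|2^{-k}}+\epsilon^{-1}\sqrt{|J|4^{-k}}\Big).$$
The last term comes from the Gaussian Poincaré inequality for $\mathbb E_{\mu_0}[g\mid X_J]$. For $|J|=o(s)$ the bound is $o(1)$, so every model on $J$ has risk at least $1-o(1)$.

For the second example, use $Y=g$ from (a) with $m=1$. Draw each address feature with density proportional to $e^{-M^2\varphi(y/M)}$, where $\varphi(y)=(\sqrt{1+y^2}-2)^2$. Since $\varphi''$ is bounded, (A1) holds uniformly in $M$ and $k$.

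As $M\to\infty$, we have $\mathbb P(|u_i|<\frac12)\to0$. Hence $\|\nabla g\|\to1$ and $\|g-x_{\operatorname{sign}u}\|\to0$. For large $M$, reading the address signs, quantizing the selected feature and predicting conditional means gives a tree with $O_\epsilon(2^k)$ leaves, $W\le1$ and risk at most $12\epsilon$. Inequality (12) still holds, which completes the proof. ∎

## References

1. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
2. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. FOCS (2011)
3. Benjamini, I., Kalai, G., Schramm, O.: Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS **90**, 5–43 (1999)
4. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
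5. Breiman, L.: Statistical modeling: The two cultures. Stat. Sci. **16**(3) (2001)
6. Cordero-Erausquin, D., Ledoux, M.: Hypercontractive measures, Talagrand's inequality, and influences. In: Geometric Aspects of Functional Analysis, pp. 169–189. Springer (2012)
7. Duminil-Copin, H., Raoufi, A., Tassion, V.: Sharp phase transition for the random-cluster and Potts models via decision trees. Ann. Math. **189**(1), 75–99 (2019)
8. Ewald, F.K., Binder, M., Bischl, B., Feurer, M., Casalicchio, G.: CASHomon sets: Efficient Rashomon sets across multiple model classes and their hyperparameters. arXiv:2603.15321 (2026)
9. Fisher, A., Rudin, C., Dominici, F.: All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously. JMLR **20**(177), 1–81 (2019)
10. Fox, A., Orellana Mateo, S., Yadav, K., Sun, Y., Boner, Z., Rudin, C.: What the geometry of good models tells us. arXiv:2612.04475 (2026)
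11. Friedgut, E.: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica **18**(1), 27–35 (1998)
12. Hsu, H., Calmon, F.: Rashomon capacity: A metric for predictive multiplicity in classification. NeurIPS (2022)
13. Keller, N., Mossel, E., Sen, A.: Geometric influences. Ann. Probab. **40**(3), 1135–1166 (2012)
14. Koehler, F., Lifshitz, N., Minzer, D., Mossel, E.: Influences in mixing measures. arXiv:2307.07625 (2023)
15. O'Donnell, R., Saks, M., Schramm, O., Servedio, R.: Every decision tree has an influential variable. FOCS (2005)
16. Rudin, C., Zhong, C., Semenova, L., Seltzer, M., Parr, R., Liu, J., Katta, S., Donnelly, J., Chen, H., Boner, Z.: Position: Amazing things come from having many good models. ICML (2024)
17. Schramm, O., Steif, J.E.: Quantitative noise sensitivity and exceptional times for percolation. Ann. Math. **171**(2), 619–672 (2010)
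18. Semenova, L., Chen, H., Parr, R., Rudin, C.: A path to simpler models starts with noise. NeurIPS (2023)
19. Semenova, L., Rudin, C., Parr, R.: On the existence of simpler machine learning models. ACM FAccT, pp. 1827–1858 (2022)
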